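# Black Box Probabilistic Numerics by Sums and Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Black box probabilistic numerics* uses a Gaussian process to extrapolate the output of a numerical method. Teymur, Foley, Breen, Karvonen and Oates proved that two evaluations of a method of order $\alpha$ yield a posterior mean of order $\alpha+\beta$, where $\beta\in(0,1]$ is a Hölder exponent of the kernel at the origin. This note gives a simpler proof under the same hypotheses. A weighted sum and a weighted difference of the two evaluations have independent errors under the prior, and the difference is exactly Richardson's extrapolant. The posterior mean is therefore a convex combination of three numbers, and the theorem follows from the triangle inequality, with no matrix to invert. The same method shows that the Hölder condition is necessary and, for the Matérn(1/2) kernel, that the rate persists along a growing geometric sequence of resolutions.

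## 1 Introduction

*Black box probabilistic numerics* (BBPN), introduced by Teymur et al. [1], fits a *Gaussian process* (GP) to approximations computed at several resolutions and then predicts their limit. Its theoretical justification is a higher-order convergence theorem [1, Section 3.3]: from just two approximations, the posterior mean gains up to one order of accuracy, as in *Richardson's deferred approach to the limit* (RDAL) [2]. The proof in [1, Appendix B.2] inverts the covariance matrix of the data and estimates the resulting rational expression.

Covariance functions of the kind used in BBPN also appear in [3, 4], and convergence acceleration has since been studied in [5, 6]. The analysis in [5] rests on local polynomial reproduction. It assumes a flat prior for the limit, a polynomial error bound, a sufficiently dense design, and membership of a reproducing kernel Hilbert space. The analysis in [6] concerns a different prior, whose mean contains the leading error terms. These results reach higher orders and several discretisation parameters, but they do not contain the theorem of [1], for which we know of no proof besides the original.

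This note proves that theorem by changing coordinates before conditioning. The ingredients are classical. One is that the sum and difference of two jointly Gaussian variables of equal variance are independent, the device behind the Pitman–Morgan test [7, 8]. The other is that independent Gaussian measurements are combined by weighting each with its precision. Our contribution is to observe that, for the BBPN prior, the first device produces Richardson's extrapolant, after which the second gives the rate at once.

Section 2 recalls RDAL and pairs it with a second estimate. Section 3 states the theorem and explains the argument. Section 4 compares it with the original and gives two further results, and Section 5 discusses its scope. All proofs are in the appendices; that of the main theorem consists of Appendices A, B.1 and B.2.

## 2 Separating the Gold from the Lead

Let $q:(0,h_0)\to\mathbb R$ be a numerical method of order $\alpha>0$ for a quantity $q^*\in\mathbb R$. This means that, for some $C\in\mathbb R$,

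$$q(h)=q^*+Ch^\alpha+\mathcal O(h^{\alpha+1})\qquad\text{as }h\to0. \tag{1}$$

Fix $\gamma\in(0,1)$ and write $r:=\gamma^\alpha\in(0,1)$. From the evaluations at $h$ and $\gamma h$, form

$$q_\pm:=\frac{q(\gamma h)\pm r\,q(h)}{1\pm r}. \tag{2}$$

The difference $q_-$ is Richardson's extrapolant. The sum $q_+$ plays no role in RDAL, but keeping it makes (2) an invertible linear transformation of the data.

**Proposition 1.** *If (1) holds, then*

$$q_-=q^*+\mathcal O(h^{\alpha+1}),\qquad q_+=q^*+\frac{2r}{1+r}\,Ch^\alpha+\mathcal O(h^{\alpha+1}).$$

The first assertion is Richardson's. Both are checked in one line in Appendix A.

## 3 Methodology

The idea is to apply the transformation (2) to the prior as well as to the data.

### 3.1 Notation and Setup

For a scalar quantity of interest, the BBPN prior [1, Appendix B.2] is the centred GP $Q$ with covariance function

$$k_Q(h,h')=a_1+a_2\,(hh')^\alpha\,\psi\big(|h-h'|/\ell\big). \tag{3}$$

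Here $a_1,a_2,\ell>0$ are constants and $\psi$ is a positive semidefinite radial basis function with $\psi(0)=1$. Equivalently,

$$Q(h)=Z+h^\alpha X(h), \tag{4}$$

where $Z=Q(0)\sim\mathcal N(0,a_1)$ and $X$ is an independent centred GP with covariance $a_2\psi(|h-h'|/\ell)$.

The dataset is $D_h:=\{(h,q(h)),(\gamma h,q(\gamma h))\}$, and the posterior mean is denoted $m_h:=\mathbb E[Q(0)\mid D_h]$. The correlation between $X(h)$ and $X(\gamma h)$ is denoted $\rho:=\psi((1-\gamma)h/\ell)$.

### 3.2 Higher-Order Convergence

**Theorem 2** (Teymur et al. [1]). *Let $q$ satisfy (1) and let $Q$ have covariance (3). Assume that, for some $L,\varepsilon_0>0$ and $\beta\in(0,1]$,*

$$|1-\psi(\varepsilon)|\le L\varepsilon^\beta\qquad\text{whenever }0\le\varepsilon<\varepsilon_0. \tag{5}$$

*Then $|q^*-m_h|=\mathcal O(h^{\alpha+\beta})$ as $h\to0$.*

**The argument:** Under the prior, $q_-$ and $q_+$ are measurements of $Z$ with independent errors. Hence $m_h$ is a weighted average of $q_-$, $q_+$ and the prior mean $0$. Their weights and their distances from $q^*$ are as follows.

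| Estimate | Weight | Distance from $q^*$ |
|---|---|---|
| difference $q_-$ | at most $1$ | $\mathcal O(h^{\alpha+1})$ |
| sum $q_+$ | $\mathcal O(h^{\beta})$ | $\mathcal O(h^{\alpha})$ |
| prior mean $0$ | $\mathcal O(h^{2\alpha+\beta})$ | $\mathcal O(1)$ |

In each row the product is $\mathcal O(h^{\alpha+\beta})$. Appendix B.2 contains the full proof.

**Remark 3.** The prior variance $a_1$ enters the final bound (10) only through its last term, which vanishes as $a_1\to\infty$. The same proof therefore covers the flat prior for $Z$ used in [5].

## 4 Theoretical Assessment

### 4.1 Comparison with the Original Proof

The proof in [1] is also elementary, but it is computational. It inverts a $2\times2$ matrix that becomes singular as $h\to0$ and simplifies the result to

$$m_h=a_1\,\frac{r(r-\rho)\,q(h)+(1-r\rho)\,q(\gamma h)}{a_1(1-2r\rho+r^2)+a_2r^2(1-\rho^2)h^{2\alpha}}. \tag{6}$$

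It then substitutes (1) and splits the error into three fractions. The rate comes from a cancellation in the first and from factoring $1-\rho$ out of the second. Note that the coefficient of $q(h)$ in (6) is negative once $\rho>r$, a familiar effect when strongly correlated measurements are combined [9].

The present proof needs none of these steps and never derives (6). In the coordinates (2) all weights are nonnegative, and each is bounded by a ratio of two variances, so their normalising constant is never evaluated. The only cancellation in the error estimate is Richardson's own.

### 4.2 Sharpness of the Rate

The second row of the table accounts for the leading discrepancy between BBPN and RDAL. Retaining its constant gives a converse to Theorem 2.

**Proposition 4.** *Let $q$ satisfy (1) and let $\psi$ be continuous at $0$. Then, as $h\to0$,*

$$m_h-q_-=(1-\rho)\,h^\alpha\left(\frac{r(1+r)}{(1-r)^2}\,C+o(1)\right).$$

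*If moreover $C\ne0$ and $\beta\in(0,1]$, then $|q^*-m_h|=\mathcal O(h^{\alpha+\beta})$ if and only if (5) holds for some $L,\varepsilon_0>0$.*

This is proved in Appendix B.3. The expansion could also be extracted from (6).

### 4.3 Cumulative Datasets

The ordinary differential equation experiment in [1, Section 4.1] uses the Matérn(1/2) kernel, halves the step size repeatedly, and retains all earlier runs. Theorem 2 does not cover such a dataset. For this kernel, however, any number of evaluations can be converted into measurements with independent errors, and the same inequality applies.

**Proposition 5.** *Let $q$ satisfy (1) and let $\psi(\varepsilon)=e^{-\varepsilon}$. Fix $h_1\in(0,h_0)$, and set $h_i:=\gamma^{i-1}h_1$ and $D^{(n)}:=\{(h_i,q(h_i)):1\le i\le n\}$. Then*

$$\big|q^*-\mathbb E[Q(0)\mid D^{(n)}]\big|=\mathcal O(h_n^{\alpha+1})\qquad\text{as }n\to\infty.$$

Thus keeping the coarse runs does not spoil the extra order gained at the finest resolution. The proof is in Appendix B.4.

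## 5 Discussion

Two-point BBPN inherits the acceleration of RDAL because its posterior mean is an average that gives all but $\mathcal O(h^\beta)$ of its weight to Richardson's extrapolant.

As in the theorem of [1], the kernel parameters are held fixed throughout. Re-estimating them as the data change, as is done in the experiments of [1], would require separate control of the estimates. Proposition 5 relies on the Markov property of the Matérn(1/2) process, and we make no corresponding claim for other kernels.

## Supplementary Material

## A Proof of Proposition 1

By (1),

$$q(\gamma h)\pm r\,q(h)=(1\pm r)\,q^*+(r\pm r)\,Ch^\alpha+\mathcal O(h^{\alpha+1}).$$

Divide by $1\pm r$. ∎

## B Independent Measurements for BBPN

### B.1 Precision Weighting

We recall the textbook posterior for a Gaussian mean. Suppose $Z\sim\mathcal N(0,a_1)$ is observed through $Z+N_i=y_i$ for $i=1,\dots,n$. The errors $N_i\sim\mathcal N(0,v_i)$, with $v_i>0$, are independent of each other and of $Z$. Put $y_0:=0$ and $v_0:=a_1$.

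By Bayes' rule, the posterior density of $Z$ is proportional to $\exp\big(-\sum_{i=0}^n(z-y_i)^2/(2v_i)\big)$. This is a Gaussian density with mean

$$m=\frac{\sum_{i=0}^n y_i/v_i}{\sum_{i=0}^n 1/v_i}. \tag{7}$$

The weights are positive and sum to one. The denominator is at least $1/v_n$, so the weight of $y_i$ is at most $v_n/v_i$. Hence

$$|m-q^*|\le\sum_{i=0}^n\frac{v_n}{v_i}\,|y_i-q^*|. \tag{8}$$

### B.2 Proof of Theorem 2

By (5), $1-\rho=\mathcal O(h^\beta)$. Take $h$ small enough that $\rho\ge0$. Since (2) is invertible, conditioning on $D_h$ is the same as observing the values $q_\pm$ of

$$\frac{Q(\gamma h)\pm r\,Q(h)}{1\pm r}=Z+N_\pm,\qquad N_\pm:=\frac{r\,h^\alpha}{1\pm r}\,\big(X(\gamma h)\pm X(h)\big).$$

The variables $X(\gamma h)$ and $X(h)$ have equal variance, so their sum and difference are uncorrelated. Being jointly Gaussian, $Z$, $N_+$ and $N_-$ are therefore independent. The variances of $N_\pm$ are

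$$v_\pm=\frac{2a_2r^2}{(1\pm r)^2}\,(1\pm\rho)\,h^{2\alpha}, \tag{9}$$

so $v_-=\mathcal O(h^{2\alpha+\beta})$ and $v_-/v_+=\mathcal O(h^\beta)$.

If $v_->0$, apply (8) with $(y_1,y_2)=(q_+,q_-)$ to obtain

$$|m_h-q^*|\le|q_--q^*|+\frac{v_-}{v_+}\,|q_+-q^*|+\frac{v_-}{a_1}\,|q^*|. \tag{10}$$

If $v_-=0$, then $Z$ is observed exactly, so $m_h=q_-$ and (10) still holds. By Proposition 1, the right-hand side of (10) is

$$\mathcal O(h^{\alpha+1})+\mathcal O(h^\beta)\,\mathcal O(h^\alpha)+\mathcal O(h^{2\alpha+\beta})=\mathcal O(h^{\alpha+\beta}).\qquad∎$$

### B.3 Proof of Proposition 4

Continuity gives $\rho\to1$, so the reduction to independent measurements in Appendix B.2 applies for small $h$. Formula (7) then reads

$$m_h-q_-=\frac{(v_-/v_+)(q_+-q_-)-(v_-/a_1)\,q_-}{1+v_-/v_++v_-/a_1},$$

which is also valid when $v_-=0$. By (9) and Proposition 1, the denominator tends to $1$, and

$$\frac{v_-}{v_+}=(1-\rho)\left(\frac{(1+r)^2}{2(1-r)^2}+o(1)\right),\qquad q_+-q_-=h^\alpha\left(\frac{2rC}{1+r}+o(1)\right),\qquad \frac{v_-}{a_1}\,q_-=(1-\rho)\,\mathcal O(h^{2\alpha}).$$

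The expansion follows.

Now let $C\ne0$ and suppose that $m_h-q^*=\mathcal O(h^{\alpha+\beta})$. As $\beta\le1$, Proposition 1 gives $m_h-q_-=\mathcal O(h^{\alpha+\beta})$. The expansion then forces $1-\rho=\mathcal O(h^\beta)$, which is (5) after substituting $\varepsilon=(1-\gamma)h/\ell$. The reverse implication is Theorem 2. ∎

### B.4 Proof of Proposition 5

All implied constants below are independent of $i$ and $n$, and $\asymp$ denotes two-sided bounds with positive constants. For $i\ge2$ let $\rho_i:=e^{-(h_{i-1}-h_i)/\ell}\in(0,1)$. Then

$$1-\rho_i\asymp h_i,\qquad 1-r\le1-r\rho_i\le1.$$

The process $X$ is an Ornstein–Uhlenbeck process, and we use its classical decomposition into independent innovations [10]. Set $W_1:=X(h_1)$ and $W_i:=X(h_i)-\rho_iX(h_{i-1})$ for $i\ge2$. For $1\le j<i$,

$$\operatorname{Cov}\big(W_i,X(h_j)\big)=a_2\big(e^{-(h_j-h_i)/\ell}-\rho_i\,e^{-(h_j-h_{i-1})/\ell}\big)=0.$$

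Hence the $W_i$ are independent, and $\operatorname{Var}W_i=a_2(1-\rho_i^2)$ for $i\ge2$.

Since $rh_{i-1}^\alpha=h_i^\alpha$, an invertible triangular transformation turns the observations into $Q(h_1)=Z+h_1^\alpha W_1$ and

$$\frac{Q(h_i)-r\rho_i\,Q(h_{i-1})}{1-r\rho_i}=Z+\frac{h_i^\alpha\,W_i}{1-r\rho_i},\qquad i=2,\dots,n.$$

This is the setting of Appendix B.1. For $i\ge2$ the error variances satisfy $v_i\asymp h_i^{2\alpha+1}$, and by (1) the observed values satisfy

$$y_i-q^*=\frac{(1-\rho_i)\,Ch_i^\alpha+\mathcal O(h_i^{\alpha+1})}{1-r\rho_i}=\mathcal O(h_i^{\alpha+1}).$$

The quantities $y_0,v_0,y_1,v_1$ do not depend on $n$. Since $\sum_{i=2}^nh_i^{-\alpha}\le h_n^{-\alpha}/(1-r)$, inequality (8) gives

$$\big|q^*-\mathbb E[Q(0)\mid D^{(n)}]\big|=\mathcal O\!\left(h_n^{2\alpha+1}\Big(1+\sum_{i=2}^nh_i^{-\alpha}\Big)\right)=\mathcal O(h_n^{\alpha+1}).\qquad∎$$
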